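\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rmaxb}{\overline{\R}_{\max}}
\newcommand{\zero}{\varepsilon}
\newcommand{\lres}{\backslash}
\newcommand{\set}[2]{\{#1\mid\,#2\}}
\newcommand{\CC}{\ensuremath{(\mathrm{C}_\kappa)}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\title[Separation in Idempotent Semimodules]{Chain Conditions and Low-Dimensional Criteria for Separation in Idempotent Semimodules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The Hahn-Banach theorem of Cohen, Gaubert and Quadrat concerns complete semimodules over a reflexive semiring. We determine exactly when its conclusion holds for left and right semimodules having only suprema of fewer than $\kappa$ elements, which includes semimodules with no completeness at all. The semiring must have no increasing chain of length $\kappa$, and separation by half-planes must hold in dimension two. Equivalently, it is enough to test semimodules with three generators. We also show that separation in dimension three implies separation in every finite dimension, and that the finite exact idempotent semirings are those which are Morita equivalent to finite reflexive ones. Finally, we answer a question of Wilding: the semiring of subsets of a monoid is exact only if the monoid is a group.
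\end{abstract}
\maketitle

\section{Introduction}
This paper deals with the separation of a point from a subsemimodule, over a semiring $\K$ in which $a\oplus a=a$. We say that a semimodule $X$ has the \emph{separation property} if, for every subsemimodule $V$ and every $x\in X\setminus V$, there are linear forms $F,G:X\to\K$ with
\begin{equation}\label{e-hb}
F(v)=G(v)\quad\forall v\in V,\qquad\text{and}\qquad F(x)\neq G(x).
\end{equation}
The basic example of a semiring of scalars is $\rmaxb=(\R\cup\{\pm\infty\},\max,+)$. Others are the Boolean semiring, and the semiring of all subsets of a monoid.

Idempotent separation theorems go back to Zimmermann~\cite{Z77}, and extension theorems for linear forms were given by Litvinov, Maslov and Shpiz~\cite{LMS01}. Cohen, Gaubert and Quadrat \cite[Th.~34, Cor.~35 and~37]{CGQ04} proved~\eqref{e-hb} under two assumptions. First, $\K$, $X$ and $V$ are \emph{complete}. Second, $\K$ is \emph{reflexive}, that is, residuation into some element of $\K$ is a duality.

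Here we replace both assumptions by necessary and sufficient ones. We ask only for suprema of fewer than $\kappa$ elements, where $\kappa$ is an infinite regular cardinal or $\infty$. Ordinary semimodules correspond to $\kappa=\aleph_0$, and complete ones to $\kappa=\infty$. The main result (Theorem~\ref{t-main} below) is the equivalence of the following statements:
\begin{itemize}
\item[-] all left and right semimodules have the separation property;
\item[-] those with at most three generators have it;
\item[-] $\K$ has no strictly increasing chain of length $\kappa$, and the monotone left and right subsemimodules of $\K^2$ are intersections of half-planes.
\end{itemize}
Reflexivity thus gives way to a separation property of the plane, and the completeness of $\K$ becomes a consequence. Even for reflexive semirings this goes beyond~\cite{CGQ04}. Over $\rmaxb$, for instance, countable suprema are enough, so that semimodules of measurable functions are covered, whereas finite suprema are not enough.

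We then ask what follows from the separation property of $\K^3$ alone. It always implies that of $\K^n$ (Theorem~\ref{t-three}). If it holds on both sides, and $\K$ satisfies the chain condition and a distributive law, it implies that of all semimodules (Theorem~\ref{t-dist}). If $\K$ is finite, one side is enough, no distributivity is needed, and $\K$ is Morita equivalent to a reflexive semiring (Theorem~\ref{t-finite}). Examples~\ref{ex-flat} and~\ref{ex-inj} show that both sides are needed for infinite semirings.

The closest work since~\cite{CGQ04} concerns the \emph{exact} semirings of Wilding, Johnson and Kambites~\cite{WJK13}. These are the semirings for which~\eqref{e-hb} holds whenever $V$ is the row space or the column space of a finite matrix. Anti-involutive semirings are exact~\cite{WJK13}, and so are idempotent semifields, by a theorem of Shitov~\cite{S16}. Johnson and Nam~\cite{JN17} showed that exactness is Morita invariant, and Jipsen and Vannucci~\cite{JV20} studied injective semimodules over finite involutive semirings. Theorem~\ref{t-finite} is a converse to such sufficient conditions: it characterizes the finite exact idempotent semirings. Wilding~\cite{W15} asked whether the semiring of subsets of a monoid can be exact without the monoid being a group, a question left open in~\cite[\S5]{S16}. Theorem~\ref{t-monoid} shows that it cannot.

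Several tools are borrowed. Lemma~\ref{l-univ} is the universal separation theorem of~\cite{CGQ04}, with order ideals in place of points; see~\cite{JV20} for the role of order ideals in injectivity. The construction in Proposition~\ref{p-forms} is modelled on Raney's treatment of complete distributivity~\cite{R53} and on its versions for modules over quantales~\cite{St07,N16}. Lemma~\ref{l-trace} and \S\ref{sec-finite} adapt two ideas of ring theory, the trace ideal argument for cogenerator rings and the Nakayama permutation; see~\cite{K67,NY03}.

\section{Preliminaries}
\subsection{Partially Complete Semimodules}
Throughout, $\K$ is a semiring with idempotent addition $\oplus$, zero $\zero$ and unit $e\neq\zero$. It need not be commutative. Semirings and semimodules are ordered by $a\leq b\iff a\oplus b=b$.

Fix an infinite regular cardinal $\kappa$, or $\kappa=\infty$. A set is \emph{small} if it has fewer than $\kappa$ elements; when $\kappa=\infty$, all sets are small. We assume that $\K$ is \emph{$\kappa$-complete}: small subsets have suprema, and left and right multiplications preserve them. We adopt the following conventions.
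\begin{itemize}
\item[-] A \emph{semimodule} is $\kappa$-complete: it has small suprema, which the action preserves in each variable.
\item[-] A \emph{subsemimodule} is stable under small suprema and under the action.
\item[-] A \emph{linear map} preserves small suprema and commutes with the action. A \emph{form} is a linear map to $\K$.
\end{itemize}
For $\kappa=\aleph_0$ these are the usual algebraic notions. For $\kappa=\infty$ they are the complete semimodules and continuous linear maps of~\cite{CGQ04}. Semimodules are right semimodules unless stated otherwise, and each statement has a mirror image for left semimodules.

Since $\kappa$ is regular, the subsemimodule generated by a set consists of its small linear combinations. The forms on the semimodule $\K^n$ of columns are the maps $v\mapsto yv$, where $y$ is a row. The same holds for every $\K^I$ when $\kappa=\infty$.

We call $x$ \emph{inseparable} from $V$ if any two forms that agree on $V$ agree at $x$. The separation property says that this happens only for $x\in V$. It is inherited by subsemimodules. A semimodule is \emph{torsionless} if its forms separate its points. In that case, $x\not\leq x'$ implies $F(x)\not\leq F(x')$ for some form $F$, since $x\oplus x'\neq x'$.

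\subsection{Order Ideals and the Opposite Semimodule}
An \emph{order ideal} is a lower set stable under small suprema, including the empty one. We consider the chain condition
\begin{center}
\CC\quad there is no strictly increasing family $(a_\alpha)_{\alpha<\kappa}$ in $\K$,
\end{center}
which is void when $\kappa=\infty$.

\begin{lem}\label{l-chain}
Condition \CC{} holds if, and only if, every order ideal of $\K$ has a greatest element. In that case, $\K$ is a complete semiring.
\end{lem}
\begin{proof}
We may assume $\kappa\neq\infty$. By regularity, the lower set generated by a strictly increasing family indexed by $\kappa$ is an order ideal, and it has no greatest element. Conversely, in an order ideal with no greatest element, we construct such a family by choosing each term strictly above the supremum of the previous ones.

The order ideal generated by $A\subset\K$ consists of the elements lying below the supremum of a small subset of $A$. If it has a greatest element, then $A$ has a small subset $A_0$ such that $\bigvee A_0$ is the supremum of $A$. Then $\lambda\bigvee A_0=\bigvee\lambda A_0$ is the supremum of $\lambda A$, and similarly on the other side.
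\end{proof}

When $\K$ is complete, its residuals are defined by
\[
ab\leq t\iff b\leq a\lres t\iff a\leq t/b .
\]
We denote by $D$ the set $\K$ with the reverse order and the right action $t\cdot\lambda=\lambda\lres t$. This is a complete semimodule, an opposite semimodule in the sense of~\cite{CGQ04}. Its linear combinations are the elements $\bigwedge_i\lambda_i\lres t_i$. The symbols $\leq$, $\bigvee$ and $\bigwedge$, applied to scalars, always refer to the order of $\K$.

A complete semiring is \emph{reflexive} if, for some $\varphi$, the maps $\lambda\mapsto\lambda\lres\varphi$ and $t\mapsto\varphi/t$ are mutually inverse. The first is then an isomorphism $\K\to D$. These maps always form a Galois connection, so a finite semiring is reflexive as soon as $t\mapsto\varphi/t$ is injective for some $\varphi$.

\begin{lem}\label{l-univ}
Assume \CC. For every order ideal $J$ of a semimodule $X$, there is a linear map $X\to D$, $v\mapsto v\lres J$, characterized by
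\begin{equation}\label{e-res}
\lambda\leq v\lres J\iff v\lambda\in J .
\end{equation}
If $D$ is torsionless, every right semimodule has the separation property. If the finitely generated subsemimodules of $D$ are torsionless, every finitely generated right semimodule has it.
\end{lem}
\begin{proof}
The set $\set{\lambda}{v\lambda\in J}$ is an order ideal, so it has a greatest element $v\lres J$. By~\eqref{e-res}, $(\bigvee v_i\lambda_i)\lres J=\bigwedge\lambda_i\lres(v_i\lres J)$ for small families, which is linearity.

Let $x\notin V$. Put $J_1=\set{u\in X}{u\leq x}$, and let $J_2$ be the lower set generated by $V\cap J_1$. Both are order ideals, and $V\cap J_1=V\cap J_2$. Hence $v\lres J_1=v\lres J_2$ for $v\in V$. Since $x\in J_1$ and $x\notin J_2$, we have $x\lres J_1\neq x\lres J_2$. We obtain~\eqref{e-hb} by composing the two maps with a form that distinguishes these two values. This form need only be defined on the subsemimodule of $D$ generated by the two images, which is finitely generated if $X$ is.
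\end{proof}

\section{Half-Planes and Hahn-Banach Theorems}
\subsection{The Plane Condition}
A subset $R\subset\K^2$ is \emph{monotone} if $(a,u)\in R$, $a'\leq a$ and $u\leq u'$ imply $(a',u')\in R$. The \emph{right} and \emph{left half-planes} are, respectively, the sets
\[
\set{(a,u)}{ca\leq zu}\qquad\text{and}\qquad\set{(a,u)}{ac\leq uz},\qquad c,z\in\K .
\]
The \emph{right plane condition} says that every monotone right subsemimodule of $\K^2$ is an intersection of right half-planes. The \emph{left plane condition} is its mirror image.

\begin{prop}\label{p-plane}
Assume \CC. If the subsemimodules of $D$ with two generators are torsionless, the right plane condition holds. In particular, both plane conditions hold if $\K$ is reflexive.
\end{prop}
\begin{proof}
Let $R$ be a monotone right subsemimodule, and let $(b,t)\notin R$. The order ideal $\set{a}{(a,t)\in R}$ has a greatest element $d$, and $b\not\leq d$.

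If $(a,u)\in R$, multiplication by $u\lres t$ and monotonicity give $a(u\lres t)\leq d$. Thus $u\lres t\leq a\lres d$, which means that $d\cdot a$ is below $t\cdot u$ in $D$. On the other hand, $d\cdot b$ is not below $t\cdot t$, because $e\leq t\lres t$ and $e\not\leq b\lres d$. Hence there is a form $F$ on the subsemimodule generated by $d$ and $t$ with $F(d)b\not\leq F(t)t$. The half-plane $F(d)a\leq F(t)u$ contains $R$ and misses $(b,t)$.

If $\K$ is reflexive, $D$ is isomorphic to $\K$, so it is torsionless. The same holds on the left.
\end{proof}

\subsection{Construction of Linear Forms}
We now go from the plane to arbitrary dimension. The first step uses both plane conditions together. Put $j_\varphi(t)=(\varphi/t)\lres\varphi$.

\begin{lem}\label{l-approx}
Assume \CC{} and both plane conditions. If $b\not\leq d$ in $\K$, there are $\varphi,p\in\K$ such that $bp\not\leq d$ and $j_\varphi(t)p\leq t$ for all $t\in\K$.
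\end{lem}
\begin{proof}
For $\varphi\in\K$, define
\begin{align*}
L_\varphi&=\set{(a,u)}{\forall\lambda\in\K,\ \lambda u\leq\varphi\implies\lambda a\leq\varphi},\\
T_\varphi&=\set{(f,h)}{\forall(a,u)\in L_\varphi,\ af\leq uh}.
\end{align*}
The set $L_\varphi$ is a monotone left subsemimodule, and it contains all the pairs $(j_\varphi(t),t)$. The set $T_\varphi$ is a monotone right subsemimodule. Its elements are the coefficients of the left half-planes containing $L_\varphi$.

Let $T$ be the set of pairs $(f,h)$ such that $f\leq\bigvee_{\varphi\in\K}f_\varphi$ for some family with $(f_\varphi,h)\in T_\varphi$. It is a monotone right subsemimodule containing every $T_\varphi$.

Suppose that $(e,e)\notin T$. By the right plane condition, there are $c\not\leq z$ such that $cf\leq zh$ for all $(f,h)\in T$. This holds in particular on $T_z$, so $(c,z)$ belongs to every left half-plane containing $L_z$. By the left plane condition, $(c,z)\in L_z$. Taking $\lambda=e$ gives $c\leq z$, a contradiction.

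Therefore $e\leq\bigvee_\varphi p_\varphi$ with $(p_\varphi,e)\in T_\varphi$. Each $p_\varphi$ satisfies $j_\varphi(t)p_\varphi\leq t$ for all $t$. Since $b\leq\bigvee_\varphi bp_\varphi$, one of them satisfies $bp_\varphi\not\leq d$.
\end{proof}

\begin{prop}\label{p-forms}
Under \CC{} and both plane conditions, $D$ is torsionless.
\end{prop}
\begin{proof}
Let $W$ be the set of maps $w:\K\to\K$ such that
\begin{equation}\label{e-W}
\lambda t\leq\psi\implies\lambda w(t)\leq w(\psi),\qquad\forall\lambda,t,\psi\in\K .
\end{equation}
It is stable under arbitrary pointwise suprema and under right multiplication by scalars. The map $\sigma(w)=\bigwedge_t w(t)\lres t$ is antitone and satisfies
\begin{equation}\label{e-sigma}
\sigma\Big(\bigvee_i w_i\lambda_i\Big)=\bigwedge_i\lambda_i\lres\sigma(w_i).
\end{equation}
For $d\in\K$, let $r_d:\K\to\K$ be the greatest map such that
\begin{equation}\label{e-r}
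a\,\sigma(w)\leq d\implies r_d\,a\leq w,\qquad\forall a\in\K,\ w\in W .
\end{equation}
Explicitly, $r_d(\psi)$ is the infimum of $w(\psi)/a$ over the pairs $(a,w)$ with $a\sigma(w)\leq d$. For such pairs, $\lambda t\leq\psi$ implies $\lambda r_d(t)a\leq\lambda w(t)\leq w(\psi)$. Hence $r_d\in W$. We claim that
\begin{equation}\label{e-section}
\sigma(r_d)=d .
\end{equation}

The map $w_d(t)=t/d$ belongs to $W$. We have $\sigma(w_d)=d$, since $(t/d)\lres t\geq d$, with equality for $t=d$. By~\eqref{e-r}, $r_d\leq w_d$, so $\sigma(r_d)\geq d$.

Conversely, let $b\not\leq d$, and take $\varphi,p$ as in Lemma~\ref{l-approx}. The set
\[
R=\set{(a,u)}{\forall\lambda\in\K,\ u\lambda\leq\varphi\implies a\lambda p\leq d}
\]
is a monotone right subsemimodule, and $(b,\varphi)\notin R$. So there are $c,z$ such that $ca\leq zu$ on $R$ and $cb\not\leq\psi$, where $\psi=z\varphi$.

Suppose that $a\sigma(w)\leq d$. If $w(\varphi)\lambda\leq\varphi$, then~\eqref{e-W} gives $(\varphi/t)w(t)\lambda\leq\varphi$ for all $t$. Hence $w(t)\lambda p\leq j_\varphi(t)p\leq t$ for all $t$. This means that $\lambda p\leq\sigma(w)$, and so $a\lambda p\leq d$. We have shown that $(a,w(\varphi))\in R$. It follows that
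\[
ca\leq zw(\varphi)\leq w(\psi).
\]
Therefore $c\leq r_d(\psi)$. Since $cb\not\leq\psi$, we get $b\not\leq\sigma(r_d)$. This proves~\eqref{e-section}.

Finally, let $d=\bigwedge_i\lambda_i\lres d_i$ and $\bar w=\bigvee_i r_{d_i}\lambda_i$. By~\eqref{e-sigma} and~\eqref{e-section}, $\sigma(\bar w)=d$, so $r_d\leq\bar w$. If $a\sigma(w)\leq d$, then $\lambda_ia\sigma(w)\leq d_i$, so $r_{d_i}\lambda_ia\leq w$ for all $i$. Thus $\bar wa\leq w$, and the maximality of $r_d$ gives $\bar w\leq r_d$. Hence, for each $\psi$, the map $d\mapsto r_d(\psi)$ is a form on $D$. By~\eqref{e-section}, these forms separate points.
\end{proof}

\subsection{Necessity of the Chain Condition}
In this subsection, $\K$ is only assumed to be $\kappa$-complete.

\begin{lem}\label{l-trace}
Suppose that the left semimodule $\K$ has the separation property. Let $X$ be a torsionless right semimodule, and let $x\in X$ be such that $\lambda\mapsto x\lambda$ is injective. Then $F(x)=e$ for some form $F$ on $X$.
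\end{lem}
\begin{proof}
The values at $x$ of all the forms make up a left subsemimodule of $\K$. If it misses $e$, there are $a\neq b$ with $F(x)a=F(x)b$ for all $F$. Since $X$ is torsionless, $xa=xb$, a contradiction.
\end{proof}

\begin{prop}\label{p-nec}
Suppose that all left and right semimodules with at most three generators have the separation property. Then those with at most two generators are torsionless, and \CC{} holds.
\end{prop}
\begin{proof}
Let $X$ have two generators, and let $x\neq x'$ in $X$. The semimodule $X\times\K$ has three generators, and $(x,e)\notin(x',e)\K$. Of two separating forms, at least one, say $F$, takes different values at $(x,e)$ and $(x',e)$. By additivity, $F(x,\zero)\neq F(x',\zero)$. So $X$ is torsionless.

Order the order ideals of $\K$ by inclusion. The supremum of a small family $(I_k)$ is the lower set generated by the elements $\bigvee i_k$ with $i_k\in I_k$. Let $I\lambda$ and $\lambda I$ be the lower sets generated by the products $i\lambda$ and $\lambda i$, with $i\in I$. These actions make the set of order ideals a right semimodule and a left semimodule.

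Let $H$ be an order ideal, and let $E=\set{\lambda}{\lambda\leq e}$. Then $E\lambda=\lambda E$ is the lower set generated by $\lambda$. Let $X$ and $Y$ be the right and left subsemimodules generated by $E$ and $H$. Both are torsionless. By Lemma~\ref{l-trace}, there is a form $F$ on $X$ with $F(E)=e$. Put $h=F(H)$. For $\lambda\in H$ we have $E\lambda\subset H$, hence $\lambda\leq h$.

Let $G$ be any form on $Y$, and put $a=G(E)$, $b=G(H)$. For $\lambda\in H$ we have $\lambda E\subset H$, hence $\lambda a\leq b$. Thus $Ha\subset Eb$ in $X$. Applying $F$ gives $ha\leq b$, that is, $G(hE)\leq G(H)$. Since $Y$ is torsionless, $hE\subset H$. So $h$ is the greatest element of $H$, and Lemma~\ref{l-chain} applies.
\end{proof}

\subsection{Separation and Extension Theorems}
\begin{thm}[Hahn-Banach Theorem, Geometric Form]\label{t-main}
For a $\kappa$-complete idempotent semiring $\K$, the following are equivalent.
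\begin{enumerate}
\item[(i)] Every $\kappa$-complete left or right semimodule has the separation property.
\item[(ii)] Every $\kappa$-complete left or right semimodule with at most three generators has the separation property.
\item[(iii)] $\K$ satisfies \CC{} and both plane conditions.
\end{enumerate}
These conditions imply that $\K$ is complete.
\end{thm}
\begin{proof}
Clearly (i) implies (ii). Propositions~\ref{p-nec} and~\ref{p-plane} show that (ii) implies (iii). Proposition~\ref{p-forms} and Lemma~\ref{l-univ} show that (iii) implies (i). In both steps, we also use the mirror statements. Completeness follows from Lemma~\ref{l-chain}.
\end{proof}

\begin{cor}\label{c-refl}
Over a reflexive semiring, all $\kappa$-complete left and right semimodules have the separation property if, and only if, \CC{} holds.
\end{cor}
\begin{proof}
Combine Theorem~\ref{t-main} with Proposition~\ref{p-plane}.
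\end{proof}

\begin{exmp}
The semiring $\rmaxb$ is reflexive, with $\varphi=0$. It has strictly increasing sequences, but no uncountable well-ordered subset. So separation holds in all semimodules for $\kappa=\aleph_1$, and not for $\kappa=\aleph_0$. For instance, the Borel functions $[0,1]\to\rmaxb$ do not form a complete lattice. Nevertheless, each of their subsemimodules that is stable under countable suprema is cut out by equations $F=G$, where $F$ and $G$ preserve countable suprema.
\end{exmp}

\begin{rem}[Dual Pairs]
Let $\kappa=\infty$ and assume (iii). Let $Y$ be a left semimodule, paired with $X$ by a bracket $Y\times X\to\K$ which is linear in each variable and separates the points of $X$. Then the forms in~\eqref{e-hb} can be taken in $Y$, as in \cite[Cor.~35]{CGQ04}. Indeed, the bracket embeds $X$ in $\K^Y$, and the row $(a_y)_{y\in Y}$ restricts to the form given by $\bigvee_y a_yy\in Y$.
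\end{rem}

\begin{cor}[Hahn-Banach Theorem, Analytic Form]
Under the conditions of Theorem~\ref{t-main}, every form $G$ on a subsemimodule $V$ of a $\kappa$-complete semimodule $X$ extends to a form on $X$.
\end{cor}
\begin{proof}
The semimodule $D^\K$ is torsionless. For $\xi=(t)_{t\in\K}\in D^\K$, the map $\lambda\mapsto\xi\cdot\lambda$ is injective, since $e\leq\lambda\lres t\iff\lambda\leq t$. Lemma~\ref{l-trace} gives a form $F$ with $F(\xi)=e$.

Let $J_t$ be the lower set of $X$ generated by $\set{v\in V}{G(v)\leq t}$. It is an order ideal, and $v\lres J_t=G(v)\lres t$ for $v\in V$. So the form $x\mapsto F\big((x\lres J_t)_t\big)$ takes the value $F(\xi\cdot G(v))=G(v)$ at every $v\in V$.
\end{proof}

\section{Separation in Dimension Three}
\subsection{From Dimension Three to Finite Dimension}
The next result involves only right semimodules, and needs no chain condition.

\begin{thm}[Reduction to Dimension Three]\label{t-three}
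If $\K^3$ has the separation property, so has $\K^n$ for every finite $n$.
\end{thm}
\begin{proof}
Assume the property for $\K^n$, with $n\geq3$. Let $x\in\K^{n+1}$ be inseparable from $V$. Select two coordinates, and write vectors as $v=(v',v'')\in\K^2\times\K^{n-1}$.

For each row $z$ of length two, the map $A(v)=(zv',v'')$ is linear with values in $\K^n$, and $A(x)$ is inseparable from $A(V)$. Hence there is $v_z\in V$ such that
\[
zv_z'=zx',\qquad v_z''=x'' .
\]
Let $U\subset\K^3$ be generated by the vectors $(e,x'\oplus v_z')$. If two rows $(y_0,y)$ and $(z_0,z)$ agree on $U$, then
\[
y_0\oplus yx'\leq y_0\oplus y(x'\oplus v_z')=z_0\oplus z(x'\oplus v_z')=z_0\oplus zx' .
\]
The reverse inequality follows by symmetry. So $(e,x')$ is inseparable from $U$, and belongs to $U$. This gives a small family of scalars with $\bigvee p_z=e$ and $v_z'p_z\leq x'$.

The vector $\bigvee v_zp_z\in V$ is below $x$, and equals $x$ outside the two selected coordinates. Since $n+1\geq4$, we can repeat the construction with a disjoint pair of coordinates. The sum of the two vectors obtained is $x$, so $x\in V$.
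\end{proof}

\begin{exmp}\label{ex-flat}
Let $\kappa=\infty$. We construct a semiring over which all finitely generated right semimodules have the separation property, but $\K^\N$ does not. So Theorem~\ref{t-three} does not extend to infinite dimension, and the implication (ii)$\implies$(i) of Theorem~\ref{t-main} has no one-sided version.

We define finite monoids $M_n\cup\{\top\}$, with $\top$ absorbing, starting from $M_0=\{e\}$. To obtain $M_{n+1}$, adjoin a new symbol $[m]_n$ for each $m\in M_n$, and set
\[
e[m]_n=[m]_n,\qquad [m]_n\,a=[m']_n\quad\text{if } a,m'\in M_n\text{ and } m=am' .
\]
All other products involving a new symbol equal $\top$. By induction, in a product different from $\top$, the value and either factor determine the other factor, and only $ee$ equals $e$. In particular the rule is unambiguous.

To check associativity, take three factors different from $e$. If the second or the third is new, both bracketings give $\top$. For a product $[m]_nab$ with $a,b\in M_n$, both give $[m']_n$ if $m=abm'$, and $\top$ if there is no such $m'$. Note also that all factors of an element of $M_n$ lie in $M_n$.

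Let $M=\bigcup M_n$ and $\K=M\cup\{\zero,\top\}$, where $\zero$ is a new absorbing element. Order $\K$ so that $M$ is an antichain between $\zero$ and $\top$. The cancellation property makes $\K$ a complete semiring.

The sets $M_n\cup\{\zero,\top\}$ are subsemimodules of $D$, and each finitely generated subsemimodule lies in one of them. For $a,m\in M$, the residual $a\lres m$ is $m'$ if $m=am'$, and is $\zero$ if there is no such $m'$. Hence $m\mapsto[m]_n$, $\zero\mapsto\top$, $\top\mapsto\zero$ is an injective form on $M_n\cup\{\zero,\top\}$. Lemma~\ref{l-univ} gives the first assertion.

Now let $x=(m)_{m\in M}\in\K^M$. Let $x^n$ be obtained from $x$ by replacing the coordinates outside $M_n$ by $\top$, and let $V$ be generated by the $x^n$. Every nonzero element of $V$ has a coordinate equal to $\top$, so $x\notin V$. However, every row $z$ satisfies $zx^n=zx$ for large $n$. This is clear if $zx=\top$. Otherwise $zx\in M_n\cup\{\zero\}$ for some $n$, which forces $z_m=\zero$ outside $M_n$. So $x$ is inseparable from $V$.
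\end{exmp}

\subsection{Distributive Semirings}
Consider the law
\begin{equation}\label{e-dist}
g\oplus\bigwedge_i m_i=\bigwedge_i(g\oplus m_i),
\end{equation}
for arbitrary families. It holds whenever the lattice $\K$ is a product of complete chains, as it is for matrices or formal series over $\rmaxb$ or over the Boolean semiring.

\begin{thm}\label{t-dist}
Assume \CC{} and~\eqref{e-dist}. If the left and right semimodules $\K^3$ have the separation property, so have all left and right semimodules.
\end{thm}
\begin{proof}
By Theorem~\ref{t-main} and symmetry, it suffices to prove the right plane condition. Let $R$ be a monotone right subsemimodule of $\K^2$, and let $(b,t)\notin R$. Two rows separating $(b,t)$ from $R$ have the same second entry, since $(\zero,e)\in R$. So there are $f,g,h$ with
\[
fa\leq ga\oplus hu\quad\forall(a,u)\in R,\qquad fb\not\leq gb\oplus ht .
\]
We must eliminate $g$. Fix $(a,u)\in R$, and let $U$ be the left subsemimodule generated by
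\[
(\zero,e,\zero),\quad(\zero,\zero,e),\quad(e,e,\zero),\quad(e,\zero,a).
\]
Two columns which agree on $U$ have entries $(\alpha,\beta,\gamma)$ and $(\alpha',\beta,\gamma)$, where $\alpha\leq\alpha'\oplus\beta$ and $\alpha\leq\alpha'\oplus a\gamma$. By~\eqref{e-dist}, $\alpha\leq\alpha'\oplus\delta$ with $\delta=\beta\wedge a\gamma$. Monotonicity gives $(\delta,u\gamma)\in R$, so
\[
f\alpha\leq f\alpha'\oplus f\delta\leq f\alpha'\oplus g\beta\oplus hu\gamma .
\]
Together with the symmetric inequality, this shows that $(f,g,hu)$ is inseparable from $U$. So it belongs to $U$. Hence $f=\lambda\oplus\mu$ with $\lambda\leq g$ and $\mu a\leq hu$, and therefore $f\leq g\oplus\big((hu)/a\big)$.

Put $c=\bigwedge_{(a,u)\in R}(hu)/a$. Then $ca\leq hu$ on $R$. By~\eqref{e-dist}, $f\leq g\oplus c$, which implies $cb\not\leq ht$.
\end{proof}

\subsection{Finite Semirings}\label{sec-finite}
In this subsection $\K$ is finite and $\kappa=\aleph_0$. The word ``idempotent'', applied to an element, refers to multiplication. For an idempotent $g$, let $g^-$ be the sum of the elements $k\in g\K g$ with $k<g$. We call $g$ \emph{local} if $g^-<g$. Two idempotents $f,f'$ are \emph{equivalent} if $f=\alpha\beta$ and $f'=\beta\alpha$ for some $\alpha\in f\K f'$ and $\beta\in f'\K f$.

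\begin{lem}\label{l-local}
Every idempotent $g$ is a sum of local idempotents lying in $g\K g$.
\end{lem}
\begin{proof}
If $g$ is not local, then $g=\bigoplus a_i$ with $a_i\in g\K g$ and $a_i<g$. Expand $g=g^N$ with $N>|\K|$. In each monomial, two prefixes have the same value, say $\alpha=\alpha\gamma$. The monomial can thus be written $\alpha h\beta$, where $h$ is an idempotent power of $\gamma$ and $\alpha,\beta\leq g$. It is therefore below $h$. Also $h<g$, since $h$ is a nonempty product of the $a_i$. So $g$ is a sum of smaller idempotents of $g\K g$, and we conclude by induction on the order.
\end{proof}

Given idempotents $g,f$, a \emph{marker} for $(g,f)$ is a pair $(\varphi,\theta)$ of elements of $g\K f$ with the following properties.
\begin{enumerate}
\item[(M1)] If $u,t\in\K f$ and $u\not\leq t$, some $s\in g\K$ satisfies $st\leq\varphi$ and $su\not\leq\varphi$.
\item[(M2)] For $k\in g\K g$, we have $k\varphi\leq\varphi\iff k\leq g$, and $k\theta\leq\varphi\iff k<g$.
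\end{enumerate}
If $g=\alpha\beta$ is equivalent to $g'=\beta\alpha$, then $(\beta\varphi,\beta\theta)$ is a marker for $(g',f)$. Indeed, $u\mapsto\beta u$ and $k\mapsto\beta k\alpha$ are order isomorphisms $g\K\to g'\K$ and $g\K g\to g'\K g'$.

\begin{lem}\label{l-exist}
Suppose that the right semimodule $\K^3$ has the separation property. For each local idempotent $f$, there is a local idempotent $g$ such that $(g,f)$ has a marker.
\end{lem}
\begin{proof}
In $\K\times\K^{\K f}$, let $x=(f,(t)_{t\in\K f})$. For $u\not\leq t$ in $\K f$, let $v_{u,t}$ have first coordinate $f$, coordinate $u$ at the index $t$, and $\zero$ elsewhere. Let $V$ be generated by these vectors and by $(\zero,(t)_t)$.

If $x\in V$, there are scalars with $f=\bigoplus f\lambda_{u,t}f$ and $u\lambda_{u,t}\leq t$. Since $f$ is local, some $f\lambda_{u,t}f$ equals $f$. Then $u=u\lambda_{u,t}f\leq t$, which is false. So $x\notin V$.

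By Theorem~\ref{t-three}, there are rows $(y_0,y)$ and $(z_0,z)$ which agree on $V$, such that the value of the first at $x$ is not below the value $\varphi$ of the second. They agree at $(\zero,(t)_t)$, so $c=y_0f$ is not below $\varphi$. They agree at $v_{u,t}$, so $c\leq\varphi\oplus z_tu$. Moreover, $z_tt\leq\varphi$.

Call $(g,c,\varphi)$ \emph{admissible} if $g$ is idempotent, $c,\varphi\in g\K f$, $c\not\leq\varphi$, and for all $u\not\leq t$ in $\K f$ there is $s\in g\K$ with $st\leq\varphi$ and $c\leq\varphi\oplus su$. We have found an admissible triple with $g=e$. Choose one for which $|g\K g|$ is minimal. Clearly (M1) holds.

If $h$ is idempotent and $hc\not\leq h\varphi$, then $(h,hc,h\varphi)$ is admissible. If moreover $h\in g\K g$ and $h\neq g$, then $h\K h$ is a proper subset of $g\K g$. By minimality,
\begin{equation}\label{e-min}
hc\leq h\varphi\quad\text{for every idempotent } h\in g\K g,\ h\neq g .
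\end{equation}
If $g$ were not local, Lemma~\ref{l-local} and~\eqref{e-min} would give $c\leq\varphi$. So $g$ is local.

Let $h$ be the greatest element of $g\K g$ with $h\varphi\leq\varphi$. It is idempotent and $h\geq g$, so $hc\not\leq h\varphi$. By~\eqref{e-min}, $h=g$. This is the first half of (M2).

Some power of $g^-$ is an idempotent smaller than $g$. By~\eqref{e-min}, the decreasing sequence $c,\,g^-c,\,(g^-)^2c,\dots$ is eventually below $\varphi$. Let $c'$ be its last term not below $\varphi$. Then $\theta=c'\oplus\varphi$ satisfies the second half of (M2).
\end{proof}

\begin{lem}\label{l-unique}
Suppose that the right semimodule $\K^2$ has the separation property. If $(g,f)$ and $(g,f')$ have markers, then $f$ and $f'$ are equivalent.
\end{lem}
\begin{proof}
View the markers as columns $x=(\varphi,\theta)$ and $x'=(\varphi',\theta')$. For a row $y$ and $s\in g\K$, (M2) gives
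\[
syx\leq\varphi\iff\big(sy_1g\leq g\text{ and }sy_2g<g\big)\iff syx'\leq\varphi' .
\]
By (M1), it follows that $yx=zx\iff yx'=zx'$ for all rows $y,z$. The separation property gives $x'=x\alpha$ and $x=x'\beta$, where we may take $\alpha\in f\K f'$ and $\beta\in f'\K f$. By symmetry, it remains to show that $\gamma=\alpha\beta$ equals $f$.

Let $t$ be the greatest element of $g\K f$ with $t\gamma\leq\varphi$. Since $x\gamma=x$ and $\theta\not\leq\varphi$, we have $\varphi\leq t$ and $\theta\not\leq t$. By (M1), there is $s$, which we may take in $g\K g$, with $st\leq\varphi$ and $s\theta\not\leq\varphi$. Then $s\varphi\leq\varphi$, so (M2) forces $s=g$. Hence $t=\varphi$.

Thus $u\gamma\leq\varphi\iff u\leq\varphi$ for $u\in g\K f$. Taking $u=sf$, we get $s\gamma\leq\varphi\iff sf\leq\varphi$ for every $s\in g\K$. By (M1), $\gamma=f$.
\end{proof}

An idempotent matrix $P\in\K^{m\times m}$ is \emph{full} if $e=\bigoplus_k a_kb_k$ for some rows $a_k=a_kP$ and columns $b_k=Pb_k$. As for rings, we then say that $\K$ is \emph{Morita equivalent} to $P\K^{m\times m}P$.

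\begin{thm}[Finite Exact Semirings]\label{t-finite}
For a finite idempotent semiring $\K$, the following are equivalent.
\begin{enumerate}
\item[(a)] The right semimodule $\K^3$ has the separation property.
\item[(b)] $\K$ is exact.
\item[(c)] All left and right semimodules have the separation property.
\item[(d)] $\K$ is Morita equivalent to a finite reflexive semiring.
\end{enumerate}
If $e$ is local, they are equivalent to the reflexivity of $\K$.
\end{thm}
\begin{proof}
Clearly (c) implies (b). Every subsemimodule of $\K^3$ is finitely generated, so (b) implies (a).

Assume (a). Let $f_1,\dots,f_m$ represent the equivalence classes of local idempotents. By Lemma~\ref{l-exist}, for each $j$ there is a marker $(\varphi_j,\theta_j)$ for some pair $(f_{\pi(j)},f_j)$. By Lemma~\ref{l-unique}, $\pi$ is a permutation.

The matrix $P=\operatorname{diag}(f_1,\dots,f_m)$ is full, by Lemma~\ref{l-local} applied to $e$. Let $Q=P\K^{m\times m}P$. Define $\Phi\in Q$ by $\Phi_{\pi(j),j}=\varphi_j$, every other entry $\Phi_{ij}$ being the greatest element of $f_i\K f_j$.

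Let $A,B\in Q$ with $A_{ij}\not\leq B_{ij}$. By (M1), there is $s\in f_{\pi(j)}\K f_i$ with $sB_{ij}\leq\varphi_j$ and $sA_{ij}\not\leq\varphi_j$. Let $S\in Q$ have the single nonzero entry $s$, at $(\pi(j),i)$. Then $SA\not\leq\Phi$, and $SB\leq\Phi$ because $\pi$ is injective. So $B\mapsto\Phi/B$ is injective on the finite semiring $Q$, which is therefore reflexive. This proves (d). If $e$ is local, (M1) with $f=e$ shows directly that $\K$ is reflexive.

Assume (d), with $Q=P\K^{m\times m}P$ reflexive and $e=\bigoplus a_kb_k$ as above. Let $V$ be a subsemimodule of $X$, and let $x\notin V$. Since $x=\bigoplus xa_kb_k$, some element $xa_l$ of the $Q$-semimodule $X^{1\times m}P$ lies outside $V^{1\times m}P$. By Corollary~\ref{c-refl}, it is separated from $V^{1\times m}P$ by two $Q$-linear forms $F,G$.

Define $\tilde F:X\to\K^m$ by $\tilde F(v)=\bigoplus_kF(va_k)b_k$, and define $\tilde G$ similarly. Since $b_i\lambda a_k\in Q$, we have
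\[
\tilde F(v\lambda)=\bigoplus_{i,k}F(va_i)\,b_i\lambda a_kb_k=\tilde F(v)\lambda,\qquad\tilde F(v)a_l=F(va_l).
\]
So $\tilde F$ and $\tilde G$ are $\K$-linear, agree on $V$, and differ at $x$. One of their coordinates gives~\eqref{e-hb}. The argument for left semimodules is symmetric, which proves (c).
\end{proof}

\begin{rem}
Dimension one is not enough in (a). For the chain $\zero<a<e$, with the minimum as product, every subsemimodule of $\K$ has the form $\set{v}{cv=v}$. Yet $e$ is local and $\K$ is not reflexive. We do not know whether dimension two is enough in Theorems~\ref{t-three} and~\ref{t-finite}, nor whether~\eqref{e-dist} can be dropped from Theorem~\ref{t-dist}.
\end{rem}

\subsection{Application: Subsets of a Monoid}
Let $M$ be a monoid, and let $2^M$ be the semiring of its subsets, under union and elementwise product. We identify elements of $M$ with singletons. When $M$ is a group, $2^M$ is reflexive~\cite[Prop.~31]{CGQ04}, hence exact; see also~\cite{W15}. Vectors like those in the proof of Theorem~\ref{t-dist} give the converse.

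\begin{thm}\label{t-monoid}
If $2^M$ is exact, then $M$ is a group.
\end{thm}
\begin{proof}
Suppose that $ua=ub$ with $a\neq b$ in $M$, and put
\[
A=\begin{pmatrix}e&e&\zero\\ e&\zero&b\\ \zero&u&\zero\end{pmatrix},\qquad x=\begin{pmatrix}a\\ b\\ \zero\end{pmatrix}.
\]
If $A\lambda=x$, then $\lambda_2$ is empty and $\lambda_1\subset\{a\}\cap\{b\}$ is empty, which contradicts the first equation. So $x$ is not in the column space of $A$.

Let $yA=zA$, that is,
\[
y_1\cup y_2=z_1\cup z_2,\qquad y_1\cup y_3u=z_1\cup z_3u,\qquad y_2b=z_2b .
\]
An element $m\in y_1\setminus z_1$ belongs to $z_2$ and to $Mu$, so $ma=mb\in z_2b$. Hence $yx=y_1a\cup y_2b\subset zx$. By symmetry $yx=zx$, which contradicts exactness.

Thus $M$ is left cancellative. The same argument for row spaces shows that it is right cancellative. For $a\in M$ and subsets $y,z$, the equality $ya=za$ then implies $y=z$. So $e$ is inseparable from the column space of the $1\times1$ matrix $(a)$, and belongs to it. Every element of $M$ therefore has a right inverse, and $M$ is a group.
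\end{proof}

\begin{exmp}\label{ex-inj}
One side is not enough here either. Let $M$ be the monoid of injections $\N\to\N$, with $su=s\circ u$. Let $\K=2^M$ and $\kappa=\infty$. We show that every right semimodule $\K^I$ has the separation property.

Let $x\notin V$. There are $i\in I$ and $b\in x_i$ such that no $v\in V$ satisfies both $v\leq x$ and $b\in v_i$. Let $m(n)=2n$, and define a row $z$ by $z_k=\set{s\in M}{mb\notin sx_k}$. Let $y$ be obtained from $z$ by adding $m$ to $z_i$. Then $mb$ belongs to $yx$ but not to $zx$. It remains to show that $ma\in zv$ whenever $v\in V$ and $a\in v_i$.

Suppose first that the image of $a$ does not contain that of $b$. Put $s(n)=2n$ on the image of $a$, and $s(n)=2n+1$ elsewhere. Then $sa=ma$ and $mb\notin sM$, so $ma\in z_iv_i$.

Otherwise $b=a\lambda$ with $\lambda\in M$. Then $v\lambda\not\leq x$, so $u\lambda\notin x_k$ for some $k$ and some $u\in v_k$. Put $s=mau^{-1}$ on the image of $u$, and $s(n)=2n+1$ elsewhere. Then $su=ma$. Since $s$ is injective, $mb=su\lambda\notin sx_k$. So $ma\in z_kv_k$, as required.

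By Theorem~\ref{t-monoid}, separation fails for some row space. It also fails in the right semimodule $D$. Indeed, let $d=M\setminus\{e\}$, and let $a\in M$ be non-surjective. Then $d\cdot a=M$ is the zero of $D$. Every form $F$ thus satisfies $F(d)a=\varnothing$, so $F(d)=\varnothing$, and $d$ is inseparable from the zero subsemimodule. Hence Theorem~\ref{t-dist} has no one-sided version.
\end{exmp}

\end{document}
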